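\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{discussion}{Discussion}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Unknown Change Points Are Free in Bandits with Weakly Observable Graph Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Huang, Li and Zhang proved that on a weakly observable feedback graph with $n$ arms and fractional weak domination number $\delta^*$, the regret against the best fixed arm is $O((\delta^*\log n)^{1/3}T^{2/3})$. We show that one efficient algorithm satisfies this bound additively over every partition of the horizon. For every loss sequence and all partitions of $[T]$ into intervals $I_1,\dots,I_S$ at once, its expected regret against the best arm of each interval is
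$O\big((\delta^*\log(en/\delta^*))^{1/3}\sum_{s}|I_s|^{2/3}\big)$,
plus a lower-order term that is absent on graphs without self-loops. The algorithm is told nothing about the partition, and the bound has no logarithmic factor in $T$, $S$ or the interval lengths. The case $S=1$ implies the theorem of Chen et al. On several families of graphs the bound is within a universal constant of the best regret attainable when the change points are announced in advance. We also prove that no such guarantee is possible against an adaptive adversary.
\end{abstract}
\maketitle

\section{Introduction}

In a bandit problem with graph feedback, the $n$ arms are the vertices of a directed graph $G$. In each of $T$ rounds the player pulls an arm, pays its loss and sees the losses of its out-neighbors. The model comes from~\cite{MS11}, and~\cite{ACDK15} sorted all graphs into three classes, with regret of order $T^{1/2}$, $T^{2/3}$ and $T$. This article is about the middle class, the \emph{weakly observable} graphs, on which the player may have to pull bad arms in order to learn about good ones. The main theorem of Chen, Huang, Li and Zhang~\cite{CHLZ21} gives an efficient algorithm for these graphs with regret
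\begin{equation}\label{eq:source}
O\big((\delta^*\log n)^{1/3}\,T^{2/3}\big)\qquad\text{for } T\ge n^3\log n/(\delta^*)^2,
\end{equation}
where $\delta^*$ is the fractional weak domination number of $G$.

The benchmark in~\eqref{eq:source} keeps one arm for the whole game. A stronger benchmark partitions $[T]$ into intervals $\I=\{I_1,\dots,I_S\}$ and uses the best arm of each. If $A_t$ is the arm pulled and $\ell_t$ is the loss vector in round $t$, the corresponding regret is
\[
R(\I)=\E\sum_{t=1}^T\ell_t(A_t)-\sum_{s=1}^S\min_{j\in[n]}\sum_{t\in I_s}\ell_t(j).
\]
An oracle that knows $\I$ can restart the algorithm of~\cite{CHLZ21} at each change point. If the intervals are long enough, it obtains $R(\I)=O((\delta^*\log n)^{1/3}\sum_s|I_s|^{2/3})$. The oracle explores at a rate of order $|I_s|^{-1/3}$ during $I_s$. This looks hard to imitate without knowing $\I$, since the rate needed on a short interval is far too expensive on a long one. Our main result is that the oracle's knowledge is not needed. We write $n_0$ for the number of arms with a self-loop.

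\begin{theorem}\label{thm:main}
There are a universal constant $C$ and an algorithm, given only $G$ and $T$, with the following property. For every weakly observable graph, every $T$, every fixed loss sequence and every partition $\I=\{I_1,\dots,I_S\}$ of $[T]$ into intervals,
\[
R(\I)\le C\sum_{s=1}^S\left(\Big(\delta^*\log\frac{en}{\delta^*}\Big)^{1/3}|I_s|^{2/3}+\sqrt{n_0|I_s|}\,\log^{10}n\right).
\]
When $S=1$, the factor $\log^{10}n$ can be replaced by $\sqrt{\log n}$.
\end{theorem}

The condition on $T$ in~\eqref{eq:source} is equivalent to $\sqrt{nT\log n}\le(\delta^*\log n)^{1/3}T^{2/3}$. So the case $S=1$ implies~\eqref{eq:source} on its whole range. The algorithm solves one linear program in advance and takes $O(\log^3T)$ mirror descent steps per round. By H\"older's inequality, it also adapts to the number of switches.

\begin{corollary}\label{cor:switch}
Simultaneously for all $S$, the regret of the same algorithm against any sequence of arms with fewer than $S$ switches is
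\[
O\left(\Big(S\delta^*\log\frac{en}{\delta^*}\Big)^{1/3}T^{2/3}+\sqrt{Sn_0T}\,\log^{10}n\right).
\]
\end{corollary}

Theorem~\ref{thm:main} can be polynomially stronger than this corollary. Suppose the partition has $\sqrt T$ consecutive intervals of length $T^{1/4}$ at an unknown place, with one long interval on either side. On a fixed graph, the corollary gives $O(T^{5/6})$ and the theorem gives $O(T^{2/3})$.

The dependence on the partition is the right one for each partition separately. Let $R^*(G,N)$ be the min-max regret against a fixed arm in $N$ rounds.

\begin{theorem}\label{thm:opt}
Let $G$ be weakly observable. Every algorithm, even one that knows $\I$, has worst-case regret $R(\I)\ge\sum_sR^*(G,|I_s|)$. Conversely, if all intervals are longer than a threshold depending only on $G$, the algorithm of Section~\ref{sec:alg} satisfies
\[
R(\I)\le K\sum_sR^*(G,|I_s|)
\]
with $K=O(\log n)$. The factor $K$ is a universal constant on undirected cycles, on disjoint unions of complete bipartite graphs with at least three vertices each, and on the orthogonality graphs over $\mathbb F_2^k$ of~\cite{CHLZ21}.
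\end{theorem}

As in the definition of regret in~\cite{CHLZ21}, the loss sequence in Theorem~\ref{thm:main} is fixed before the game. This assumption cannot be removed.

\begin{theorem}\label{thm:adaptive}
Let $G$ be weakly observable, let $S$ divide $T$, and let $I_1,\dots,I_S$ have equal lengths. Suppose an algorithm has regret at most $R_1>0$ against the best fixed arm on every fixed loss sequence. Then there are arms $u_1,\dots,u_S$ and an adaptive adversary such that
\[
\E\sum_{s=1}^S\sum_{t\in I_s}\big(\ell_t(A_t)-\ell_t(u_s)\big)\ge\frac{T}{16}\min\Big\{1,\sqrt{S/R_1}\Big\}.
\]
\end{theorem}

For $R_1=O(T^{2/3})$ and $S\le T^{2/3}$ this is $\Omega(S^{1/2}T^{2/3})$. Hence no argument that remains valid for adaptive adversaries, such as the usual analysis of mirror descent, can prove Corollary~\ref{cor:switch}.

Our algorithm runs short-lived learners, called \emph{probes}, on dyadic time windows. A probe that finds an improvement earns a real gain, and this gain pays for more probes nearby. The main technical contribution is a local rule for deciding where to probe (Lemma~\ref{lem:launch}). A block of $2^h$ windows that contains no change point pays for its own probes. In a block that contains one, the extra probes and the missed improvements cost about $h2^{h/2}$ times the regret of a single window. The oracle's regret on such a block is at least of order $2^{2h/3}$ in the same units. Since $\frac12<\frac23$, the sum over all scales converges and no logarithm appears.

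\subsection*{Comparison of previous results and our results}

Table~\ref{tab:compare} lists the closest guarantees for adversarial losses. Lower-order terms are omitted.

\begin{table}[ht]
\caption{A comparison of results}\label{tab:compare}
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Feedback & Needs to know & Bound on $R(\I)$\\
\midrule
\cite{ACFS02} & self-loops only & $S$ & $\tilde O(\sqrt{SnT})$\\
\cite{Zha26} & self-loops only & nothing & $\tilde O(\sqrt{SnT})$\\
\midrule
\cite{CHLZ21} & weakly observable & (only $S=1$) & $O\big((\delta^*\log n)^{1/3}T^{2/3}\big)$\\
\cite{CHLZ21}, restarted & weakly observable & all of $\I$ & $O\big((\delta^*\log n)^{1/3}\sum_s|I_s|^{2/3}\big)$\\
This work & weakly observable & nothing & $O\big((\delta^*\log\frac{en}{\delta^*})^{1/3}\sum_s|I_s|^{2/3}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{discussion}
The contribution of this article is the dependence on the partition. The coefficient $\delta^*\log(en/\delta^*)$ is optimal on disjoint unions of equal complete bipartite graphs, but we do not claim the optimal coefficient for every graph. We have not tried to reduce the power of $\log n$ in the lower-order term.
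\end{discussion}

\subsection*{Related Work}

After~\cite{CHLZ21}, the work of~\cite{HZ22} removed the factor $\log n$ for graphs of bounded degree, and~\cite{CHZ24} proved lower bounds that add up over disjoint components. Algorithms for weakly observable graphs that also exploit stochastic losses appear in~\cite{TI24,LY26}. All of these results compare with a fixed arm.

Switching benchmarks were studied in~\cite{HW98} for full feedback and in~\cite{ACFS02} for bandit feedback. For piecewise stationary stochastic bandits, \cite{AGO19,WL21} adapt to an unknown number of changes, and~\cite{SK22} obtains a sum of square roots of interval lengths, all up to logarithmic factors. For adversarial bandits, optimal regret on every individual interval is impossible~\cite{DGS15}, and so is optimal adaptation to $S$ against an adaptive adversary~\cite{MZ21}. Theorem~\ref{thm:adaptive} is a counterpart of the latter result. Against a fixed loss sequence, \cite{QW26} obtained optimal static and dynamic regret for piecewise constant deterministic losses. Zhang~\cite{Zha26} then obtained $\tilde O(\sqrt{SnT})$ for all $S$ and arbitrary losses. That paper is the closest to ours.

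We use several ideas from this literature. Starting learners at random on windows of many lengths comes from~\cite{AGO19,WL21}. Paying for extra exploration or faster learning with gains already made is the idea behind~\cite{QW26,Zha26}. A probe combines the fractional exploration of~\cite{CHLZ21}, implicit exploration~\cite{KNVM14,Neu15}, and the lopsided two-expert update of~\cite{EKMW08,SNL14}.

Section~\ref{sec:pre} fixes notation. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lb} proves Theorems~\ref{thm:opt} and~\ref{thm:adaptive}.

\section{Preliminaries}\label{sec:pre}

We write $\e_j$ for the point mass at $j$ and $y_+=\max\{y,0\}$. Logarithms are natural, except that $\lg N$ stands for $\log_2(2N)$. The letter $C$ denotes universal constants that may change from line to line.

\subsection{Graphs}

Let $G=(V,E)$ with $V=[n]$, and let $\Nin(j)$ be the set of in-neighbors of $j$. The graph is \emph{weakly observable} if every vertex has an in-neighbor and there are distinct vertices $v,v'$ with $(v,v)\notin E$ and $(v',v)\notin E$. This forces $n\ge3$. Let $U$ be the set of vertices without a self-loop, so that $n_0=n-|U|$.

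A vector $x\in\mathbb R_{\ge0}^n$ is \emph{dominating} if $a_j:=\sum_{i\in\Nin(j)}x_i\ge1$ for all $j\in U$. The number $\delta^*$ is the minimum of $\|x\|_1$ over dominating vectors, and $1\le\delta^*\le n$. Our algorithm works with any dominating vector $x$. We fix one and put
\[
\lambda=\|x\|_1+\sum_{j\in U}e^{-a_j}\ge1,\qquad\kappa=n_0\log(3n),
\]
and, for a length $N$,
\[
f(N)=\lambda^{1/3}N^{2/3},\qquad g(N)=\sqrt{\kappa N},\qquad\Phi(N)=f(N)+\sqrt{n_0N}\,\log^{10}n.
\]
Unless stated otherwise, $x$ is a minimizer of $\|x\|_1$ multiplied by $\log(en/\delta^*)$. For this choice,
\begin{equation}\label{eq:lambda}
\lambda\le\delta^*\log(en/\delta^*)+\delta^*/e\le2\delta^*\log(en/\delta^*).
\end{equation}

\subsection{Bandits}

The losses $\ell_1,\dots,\ell_T\in[0,1]^n$ are fixed before the game. In round $t$ the player pulls $A_t$ and sees $\ell_t(j)$ for every $j$ with $A_t\in\Nin(j)$. To \emph{measure} a distribution $\mu$ on $V$ means to draw $j\sim\mu$, pull a fixed in-neighbor of $j$, and record $\ell_t(j)$. The recorded value lies in $[0,1]$ and has mean $\ip{\mu}{\ell_t}$.

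We assume $T=2^M$ with $M\ge1$. Otherwise we append at most $T$ rounds of zero loss to the last interval. This changes our bounds by a constant factor, because $f$, $g$ and $\Phi$ are increasing and subadditive. For $0\le r\le M$, the \emph{dyadic intervals of level $r$} are the $2^r$ consecutive intervals of length $T2^{-r}$.

\subsection{Tail Bounds}

For a random variable $Z$ and $\tau>0$, write $Z\preceq\tau$ if $\E e^{Z/\tau}\le e$. This holds in particular when $Z\le\tau$ surely. We write $\E_t$ for the expectation given the past at the start of round $t$.

\begin{lemma}\label{lem:tail}
\begin{enumerate}[(a)]
\item If $Z\preceq\tau$ and $Z'\preceq\tau'$, then $Z+Z'\preceq\tau+\tau'$.
\item If $Z\preceq\tau$, then $\E Z\le\tau$ and $\E(Z-y\tau)_+\le\tau e^{-y}$ for all $y\ge0$.
\item If an adapted sequence $X_1,\dots,X_L$ satisfies $X_t\le\tau$, $\E_tX_t\le\tau/L$ and $\E_tX_t^2\le\tau^2/L$, then $\sum_tX_t\preceq2\tau$.
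\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the convexity of the exponential. Part (b) follows from $z\le z_+\le e^{z-1}$. For (c), the bound $e^z\le1+z+z^2$ for $z\le1$ gives $\E_te^{X_t/(2\tau)}\le1+\frac1{2L}+\frac1{4L}\le e^{1/L}$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

We describe a single probe, then the rule that decides which probes are run, and then the way the probes are combined.

\subsection{Probes}\label{sec:probe}

A probe has a window $J$ of $L$ consecutive rounds, a unit $B\in[1,L]$ and an integer index $k\ge0$. In each round $t\in J$ it receives two distributions on $V$, an \emph{input} $p_t$ and a \emph{reference} $\bar p_t$. It forms a \emph{candidate} $q_t$ and returns an \emph{output} $p'_t$. Its purpose is to improve on the input whenever some arm beats the input on $J$ by much more than $B$.

\emph{Channels.} Put
\[
\gamma=(k+1)\lambda L/B^2,\qquad\sigma=\kappa L/B^2.
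\]
The probe owns five channels. In each round at most one of them is selected, independently of the past. The probability of selecting a channel is called its \emph{rate}. A selected channel plays the round as follows.
\begin{enumerate}[(C1)]
\item Rate $\gamma$: pull an arm drawn from $x/\|x\|_1$.
\item Rate $\gamma$: measure $q_t$.
\item Rate $\gamma$: measure $p_t$.
\item Rate $\gamma$: measure $\bar p_t$.
\item Rate $\sigma$: pull an arm drawn from $q_t$.
\end{enumerate}
The probe ignores all feedback that does not come through its own channels.

\emph{The candidate.} We treat the reference as an extra arm $0$ with loss $\ell_t(0)=\ip{\bar p_t}{\ell_t}$. The probe keeps a distribution $w_t$ on $V\cup\{0\}$ and sets
\[
q_t=w_t(0)\bar p_t+\sum_{j\in V}w_t(j)\e_j.
\]
The following table defines when $j$ is \emph{seen}, the probability $o_t(j)$ of this event, a function $\phi_j$, and the initial weight of $j$.
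\begin{center}\small
\begin{tabular}{lllll}
\toprule
 & seen when & $o_t(j)$ & $\phi_j(w)$ & initial weight\\
\midrule
$j\in U$ & (C1) pulls from $\Nin(j)$, or (C2) draws $j$ & $\gamma\big(\frac{a_j}{\|x\|_1}+q_t(j)\big)$ & $w(a_j+\lambda w)$ & $e^{-a_j}/(3\lambda)$\\
$j\in V\setminus U$ & (C5) pulls $j$ & $\sigma q_t(j)$ & $w\log(3n)$ & $1/(3n)$\\
$j=0$ & (C4) is selected & $\gamma$ & $w$ & the rest\\
\bottomrule
\end{tabular}
\end{center}
The initial weight of $0$ is at least $1/3$. If $j$ is seen, let $\hat\ell_t(j)$ be the observed value divided by $o_t(j)+1/B$. Otherwise let $\hat\ell_t(j)=0$. Let $\Psi(w)=B\sum_j\psi_j(w(j))$, where $\psi_j''=1/\phi_j$, and let $D_\Psi$ be its Bregman divergence. The update is
\[
w_{t+1}=\operatorname*{arg\,min}_{w}\big\{\ip{w}{\hat\ell_t}+D_\Psi(w,w_t)\big\},
\]
with the minimum taken over the simplex. All weights stay positive because $\psi_j'(0^+)=-\infty$.

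\emph{The output.} Let $d_t=\ip{p_t-q_t}{\ell_t}$. Define $\hat d_t$ as $1/\gamma$ times the recorded value if (C3) is selected, as $-1/\gamma$ times the recorded value if (C2) is selected, and as $0$ otherwise. The probe has a wealth $W_t$, initially $8^{-k}B$. With $b=2B/(k+1)$, it sets
\[
z_t=\min\{1,W_t/b\},\qquad p'_t=(1-z_t)p_t+z_tq_t,\qquad W_{t+1}=W_t+z_t\hat d_t.
\]
The probe \emph{succeeds} if its final wealth is at least $B$.

\subsection{The Launching Rule}\label{sec:rule}

The rule has a level $r$ and three parameters: a reward $B>0$, a price $c>0$ and a probability $\pi\in(0,1]$. Its \emph{windows} are the dyadic intervals of level $r$. For $1\le h\le r$, a dyadic interval consisting of $2^h$ windows is a \emph{block of height $h$}. At the start of each window, the rule decides whether to \emph{launch} a probe on it. A window is a \emph{hit} if its probe is launched and succeeds. Put
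\[
\theta_h=\Big\lceil h\sqrt{2^{h+1}c/B}\,\Big\rceil.
\]
A block of height $h$ is \emph{funded} as soon as it contains $\theta_h$ hits. Every window has independent Bernoulli coins $\omega_0,\omega_1,\dots,\omega_r$, with means $\pi,1/\theta_1,\dots,1/\theta_r$. The window is launched if $\omega_0=1$, or if for some $h\ge1$ we have $\omega_h=1$ and the block of height $h$ containing the window is already funded.

\subsection{The Complete Algorithm}\label{sec:full}

The algorithm consists of $M$ \emph{chains}. Chain $m\in[M]$ has weight $\beta=\beta_m=2^{-m}$. For each level $0\le r\le M$, put $L=T2^{-r}$ and
\[
\rho_r=\frac{5}{\sqrt\beta}\big(f(L)+\Lambda_r\,g(L)\big),\qquad\text{where }\Lambda_0=1\text{ and }\Lambda_r=\lg L\text{ for }r\ge1.
\]
The chain has one \emph{type} $(r,k)$ for every integer $k\ge0$ with $2^k\rho_r\le L$. This type runs its own copy of the launching rule at level $r$, with
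\begin{equation}\label{eq:param}
B=2^k\rho_r,\qquad c=\frac{2(k+1)\rho_r}{4^k}+\frac{11\kappa L}{\beta B},\qquad\pi=\min\Big\{1,\frac{3\rho_0}{(r+1)^2(k+1)^2\,2^rc}\Big\}.
\end{equation}
Its probes have unit $B$ and index $k$.

In each round we process the chains in the order $m=M,\dots,1$, and chain $m$ produces a distribution $P^m_t$. We put $P^{M+1}_t=\e_1$ and $\beta_{M+1}=2^{-M}$, so that $\sum_{m=1}^{M+1}\beta_m=1$. Every probe of chain $m$ uses $P^{m+1}_t$ as its reference. The types of the chain are processed by increasing $r$, and within a level by decreasing $k$. The first type receives $P^{m+1}_t$ as its input. Each type passes to the next the output of its probe if its current window is launched, and passes its input unchanged otherwise. The distribution left at the end is $P^m_t$.

To play the round, we pick $m\in[M+1]$ with probability $\beta_m$, and by default we pull an arm drawn from $P^m_t$. For each $m\le M$, the event that $m+1$ is picked contains fixed disjoint sub-events, one for each channel of each type of chain $m$, with probabilities equal to the rates. If one of them occurs and the current window of that type is launched, the channel plays the round in place of the default. The next lemma shows that there is room for these sub-events.

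\begin{lemma}\label{lem:rates}
The rates of all channels of chain $m$ sum to less than $\beta_m/2$.
\end{lemma}
\begin{proof}
For type $(r,k)$ we have $\gamma\le\frac{\beta}{25}(k+1)4^{-k}(\lambda/L)^{1/3}$ and $\sigma\le\frac{\beta}{25}4^{-k}\Lambda_r^{-2}$. A level has types only if $(\lambda/L)^{1/3}\le\frac15$. Over such levels, the numbers $(\lambda/L)^{1/3}$ sum to at most $\frac15(1-2^{-1/3})^{-1}<1$. Also $\sum_k(k+1)4^{-k}<2$ and $\sum_r\Lambda_r^{-2}<3$. Hence the sum of $4\gamma+\sigma$ over all types is at most $\frac{\beta}{25}(8+4)$.
\end{proof}

Several chains are needed only because of the self-loops. Channel (C5) is used too often to be charged a loss of $1$ per use, but it is cheap in comparison with the reference. The reference must therefore be a good strategy itself, and it must not depend on the coins of the chain that it serves. The next chain has both properties.

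\section{The Analysis}\label{sec:analysis}

\subsection{A Single Probe}

In this subsection we fix a probe whose input and reference are determined by the past. Sums over $t$ run over its window. All statements, including the relation $\preceq$, hold conditionally on the past at the start of the window.

\begin{lemma}\label{lem:candidate}
For every $j\in V\cup\{0\}$, we have $\sum_t\big(\ip{q_t}{\ell_t}-\ell_t(j)\big)\preceq11B$.
\end{lemma}
\begin{proof}
We have $\phi_i(w)\ge w$ for every $i$, $q_t(i)\ge w_t(i)$ for $i\in V$, and $\|x\|_1\le\lambda$. The table in Section~\ref{sec:probe} therefore gives
\begin{equation}\label{eq:var}
\sum_i\frac{w_t(i)}{o_t(i)}\le\sum_i\frac{\phi_i(w_t(i))}{o_t(i)}\le\frac\lambda\gamma+\frac\kappa\sigma\le\frac{2B^2}{L},
\end{equation}
where the term $\kappa/\sigma$ is absent if $n_0=0$. The estimates satisfy
\[
0\le\hat\ell_t(i)\le B,\qquad\E_t\hat\ell_t(i)^2\le\frac1{o_t(i)},\qquad\ell_t(i)-\E_t\hat\ell_t(i)\le\frac1{Bo_t(i)}.
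\]

Let $w^\circ$ be the initial distribution. The standard inequality for mirror descent (see e.g.~\cite{Ora19}) is
\[
\sum_t\ip{w_t-\e_j}{\hat\ell_t}\le D_\Psi(\e_j,w^\circ)+\sum_t\Big(\ip{w_t-w_{t+1}}{\hat\ell_t}-D_\Psi(w_{t+1},w_t)\Big).
\]
For the first term,
\[
\frac{D_\Psi(\e_j,w^\circ)}{B}=\sum_{i\ne j}\int_0^{w^\circ(i)}\frac{w\,dw}{\phi_i(w)}+\int_{w^\circ(j)}^1\frac{(1-w)\,dw}{\phi_j(w)}\le1+3.
\]
Indeed, the last integral is at most $a_j^{-1}\log(1+3a_je^{a_j})\le3$ for $j\in U$, at most $1$ for $j\in V\setminus U$, and at most $\log3$ for $j=0$.

In the term for round $t$, a coordinate whose weight increases contributes at most $0$. If the weight of $i$ decreases by $y$, its divergence is at least $By^2/(2\phi_i(w_t(i)))$, because $\phi_i$ is increasing. Maximizing over $y$, or simply dropping the negative parts, shows that this term is at most
\[
H_t:=\min\Big\{B,\ \frac1{2B}\sum_i\phi_i(w_t(i))\hat\ell_t(i)^2\Big\}.
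\]
By~\eqref{eq:var}, $\E_tH_t\le B/L$, and so $\E_tH_t^2\le B^2/L$. Lemma~\ref{lem:tail}(c) gives $\sum_tH_t\preceq2B$.

Next let $X_t=\ip{w_t}{\ell_t-\hat\ell_t}\le1$. By~\eqref{eq:var}, $\E_tX_t\le2B/L$. By Jensen's inequality and $o_t(i)\le1$,
\[
\E_tX_t^2\le1+\sum_i\frac{w_t(i)}{o_t(i)}\le2\sum_i\frac{w_t(i)}{o_t(i)}\le\frac{4B^2}L.
\]
Hence $\sum_tX_t\preceq4B$.

Finally, suppose $j$ is seen with value $y\in[0,1]$, and write $o=o_t(j)$. Then $\hat\ell_t(j)/B\le y/(Bo+y)\le\log(1+y/(Bo))$. Thus $\E_te^{\hat\ell_t(j)/B}\le1+\ell_t(j)/B\le e^{\ell_t(j)/B}$, as in~\cite{Neu15}, and so $\sum_t(\hat\ell_t(j)-\ell_t(j))\preceq B$.

Since $\ip{q_t}{\ell_t}=\ip{w_t}{\ell_t}$, Lemma~\ref{lem:tail}(a) gives the bound $4B+2B+4B+B$.
\end{proof}

The \emph{gain} of the probe is $\sum_t\ip{p_t-p'_t}{\ell_t}$. Its \emph{overhead} is $\sum_t\big(4\gamma+\sigma\ip{q_t-\bar p_t}{\ell_t}\big)$. The overhead bounds the expected extra loss caused by letting its channels play in place of the reference.

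\begin{lemma}\label{lem:probe}
\begin{enumerate}[(a)]
\item The expected gain is at least $B\,\Pr[\text{the probe succeeds}]-8^{-k}B$.
\item The expected overhead is at most $4(k+1)\lambda L^2/B^2+11\kappa L/B$.
\item For every arm $j$ there is a random variable $Z\ge0$ such that $\sum_t\ip{p'_t-\e_j}{\ell_t}\le Z$ always, $\sum_t\ip{p_t-\e_j}{\ell_t}\le Z$ whenever the probe fails, and
\begin{equation}\label{eq:Z}
\E(Z-25yB)_+\le50Be^{-y}\qquad\text{for all }y\ge0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E_t\hat d_t=d_t$ and $\E_t\hat d_t^2\le2/\gamma$. Since $B\le L$ and $\lambda\ge1$, we also have $|\hat d_t|\le1/\gamma\le b/2\le B$. Hence $|W_{t+1}-W_t|\le W_t/2$, and the wealth stays positive. Let $W^\circ=8^{-k}B$ and $W^{\mathrm{end}}$ be the initial and the final wealth. The gain equals $\sum_tz_td_t$, whose expectation is $\E W^{\mathrm{end}}-W^\circ$. This proves (a). Part (b) follows from Lemma~\ref{lem:candidate} with $j=0$.

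For (c), let $\chi(W)=b\log(W/b)+b-W$ for $W\le b$, and $\chi(W)=0$ for $W\ge b$. This function is nonpositive and continuously differentiable. It satisfies $\chi'(W_t)=1/z_t-1$, and $|\chi''(W)|\le b/W^2$ for $W\ne b$. Taylor's formula, with $W_{t+1}\ge W_t/2$ and $z_t\le W_t/b$, gives
\[
\chi(W_{t+1})-\chi(W_t)\ge(1-z_t)\hat d_t-2\hat d_t^2/b.
\]
Since $8^{-k-1}\le W^\circ/b\le1$, we have $-\chi(W^\circ)\le b(k+1)\log8\le5B$. The variables $2\hat d_t^2/b$ lie in $[0,B]$ and have conditional mean at most $4/(b\gamma)\le2B/L$. By Lemma~\ref{lem:tail}(c) their sum is $\preceq4B$. Therefore
\[
\sum_t(1-z_t)\hat d_t\preceq9B.
\]
Lemma~\ref{lem:tail}(c) with $\tau=2B$ also gives $\sum_t(d_t-\hat d_t)\preceq4B$ and $\sum_t(1-z_t)(d_t-\hat d_t)\preceq4B$. Now put
\[
Z'=\sum_t\ip{p'_t-\e_j}{\ell_t},\qquad Z''=\sum_t\ip{p_t-\e_j}{\ell_t}-W^{\mathrm{end}}+B.
\]
Using $\sum_tz_t\hat d_t\le W^{\mathrm{end}}$, we get
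\begin{align*}
Z'&=\sum_t\ip{q_t-\e_j}{\ell_t}+\sum_t(1-z_t)\hat d_t+\sum_t(1-z_t)(d_t-\hat d_t),\\
Z''&\le\sum_t\ip{q_t-\e_j}{\ell_t}+\sum_t(1-z_t)\hat d_t+\sum_t(d_t-\hat d_t)+B.
\end{align*}
By Lemma~\ref{lem:candidate}, both are $\preceq25B$. By Lemma~\ref{lem:tail}(b), $Z=\max\{Z',Z'',0\}$ has the required properties.
\end{proof}

\subsection{Launches and Missed Windows}

We now study the rule of Section~\ref{sec:rule} on its own. Below, $A$ ranges over blocks, $h$ is the height of $A$, and $Y_A$ is the total number of hits in $A$.

\begin{lemma}\label{lem:launch}
Suppose that the set $\mathcal S$ of windows whose probes would succeed is fixed before the coins are tossed.
\begin{enumerate}[(a)]
\item The number $Q$ of launches satisfies
\[
c\,\E Q\le2^r\pi c+\sum_A\min\Big\{\sqrt{2^hBc},\ \frac{B}{2h^2}\E Y_A\Big\}.
\]
\item For every $\mathcal L\subseteq\mathcal S$, the expected number of windows of $\mathcal L$ that are not launched is at most
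\[
\frac1\pi-1+\sum_{A\text{ contains a window of }\mathcal L}3h\sqrt{2^hc/B}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The coins $\omega_0$ cause $2^r\pi$ launches in expectation. The event that $A$ is funded at the start of a given window depends only on the coins of earlier windows, and it implies $Y_A\ge\theta_h$. So the expected number of launches caused by $A$ is at most
\[
\frac{2^h}{\theta_h}\Pr[Y_A\ge\theta_h]\le\min\Big\{\frac{2^h}{\theta_h},\ \frac{2^h}{\theta_h^2}\E Y_A\Big\}.
\]
It remains to use $\theta_h^2\ge h^22^{h+1}c/B$.

(b) Call a set of windows \emph{linked} if, whenever one of its members is launched, all its later members are launched too. For each window or block $A$ we construct a linked set $\mathcal K(A)\subseteq\mathcal L$ of windows inside $A$. For a window $J$, let $\mathcal K(J)=\{J\}\cap\mathcal L$. For a block $A$ of height $h$, with earlier half $A'$ and later half $A''$, make two deletions.
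\begin{itemize}
\item From $\mathcal K(A')$, delete the last $\theta_h-1$ members, or all members if there are fewer.
\item From $\mathcal K(A'')$, delete the members before the first one with $\omega_h=1$, or all members if there is no such one.
\end{itemize}
Let $\mathcal K(A)$ be the union of what remains.

We check by induction that $\mathcal K(A)$ is linked. Suppose $J\in\mathcal K(A)$ is launched. If $J\subseteq A''$, the claim follows because $\mathcal K(A'')$ is linked. If $J\subseteq A'$, then all later members of $\mathcal K(A')$ are launched, including the $\theta_h-1$ deleted ones. Together with $J$ they give at least $\theta_h$ hits, so $A$ is funded before $A''$ begins. The first remaining member of $\mathcal K(A'')$, if there is one, has $\omega_h=1$ and is therefore launched. So are all later members of $\mathcal K(A'')$.

The set $\mathcal K(A'')$ depends only on coins with indices $1,\dots,h-1$. The second deletion therefore removes at most $\theta_h-1$ windows in expectation. In total, the block $A$ deletes at most $2(\theta_h-1)\le3h\sqrt{2^hc/B}$ windows in expectation, and it deletes none if it contains no window of $\mathcal L$.

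Finally, $\mathcal K([T])$ is independent of the coins $\omega_0$. All its members from the first one with $\omega_0=1$ onwards are launched. The expected number of its other members is at most $1/\pi-1$.
\end{proof}

\subsection{One Chain}

Fix the losses and the partition $\I$. Let $u_t$ be the best arm of the interval containing $t$. A dyadic interval is \emph{inner} if it is not contained in a single $I_s$. A maximal dyadic interval that is not inner is a \emph{leaf}. A dyadic interval strictly inside a leaf is \emph{settled}. The leaves partition $[T]$, and $u_t$ is constant on each of them.

\begin{lemma}\label{lem:tree}
The sum of $\Phi(|A|)$ over all inner intervals and leaves $A$ is at most $C\sum_s\Phi(|I_s|)$.
\end{lemma}
\begin{proof}
It suffices to treat the functions $N^\alpha$ with $\alpha\in\{\frac12,\frac23\}$. Let $X$ and $X'$ be the sums of $|A|^\alpha$ over the inner intervals and over the leaves. The leaves in $I_s$ are its maximal dyadic subintervals, and at most two of them have any given length. Hence $X'\le\frac2{1-2^{-\alpha}}\sum_s|I_s|^\alpha$. Each half of an inner interval is inner or a leaf, so $2^{1-\alpha}X\le X+X'$. This gives $X\le X'/(2^{1-\alpha}-1)$.
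\end{proof}

Let $O_m$ be the total overhead of the launched probes of chain $m$, and put
\[
R_m^{\mathrm{ch}}=\E\Big[\sum_{t=1}^T\ip{P^m_t-\e_{u_t}}{\ell_t}+\frac{O_m}{\beta_m}\Big].
\]

\begin{lemma}\label{lem:chain}
For every $m\in[M]$ we have $R_m^{\mathrm{ch}}\le C\beta_m^{-1/2}\sum_s\Phi(|I_s|)$. If $S=1$, then $R_m^{\mathrm{ch}}\le C\beta_m^{-1/2}(f(T)+g(T))$.
\end{lemma}
\begin{proof}
\emph{Step 1: independence.} The randomness of the algorithm consists of the coins of all types and of independent variables $\zeta_1,\dots,\zeta_T$. The variable $\zeta_t$ determines the index and the channel picked in round $t$, and supplies a uniform number for drawing an arm. Its law does not depend on which windows are launched.

For every type and each of its windows, consider the run that the probe would have if it were launched. This run is a function of the fixed losses, the variables $\zeta_t$, and the probe's input and reference. It is the actual run when the window is launched. Call the window \emph{successful} for the type if this run succeeds. Call it \emph{missed} by the type if it is successful but not launched.

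Probes use only their own channels. By induction along the processing order, the input and the reference of a type are therefore functions of $\zeta_1,\dots,\zeta_T$ and of the coins of the types processed before it. So the set of successful windows of a type is independent of that type's coins. We may thus apply Lemma~\ref{lem:launch} conditionally on this set, and then take expectations. This is where we need the losses to be fixed in advance.

To apply Lemma~\ref{lem:probe}, let the past at round $t$ consist of all coins together with $\zeta_1,\dots,\zeta_{t-1}$. Then inputs and references are determined by the past, and so is the decision to launch a window at its start.

\emph{Step 2: decomposition.} For a leaf $J$ of level $r$, let $\Delta_J$ be the regret on $J$, against $u_t$, of the distribution that the chain holds after processing level $r$. All windows of later levels that meet $J$ are settled. Telescoping along the chain gives
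\begin{equation}\label{eq:decomp}
\sum_{t=1}^T\ip{P^m_t-\e_{u_t}}{\ell_t}=\sum_{\text{leaves }J}\Delta_J-\sum_{\text{types }(r,k)}\Gamma_{r,k},
\end{equation}
where $\Gamma_{r,k}$ is the total gain of the launched probes of type $(r,k)$ on settled windows.

\emph{Step 3: paying for the launches.} Fix a type. Let $O_{r,k}$ be its total overhead, $Q$ its number of launches, and $Y$ its number of hits on settled windows. Since $\lambda L^2/\beta\le\rho_r^3/125$, the choice of $c$ in~\eqref{eq:param} ensures that
\[
8^{-k}B+\frac1\beta\Big(\frac{4(k+1)\lambda L^2}{B^2}+\frac{11\kappa L}B\Big)\le c.
\]
Parts (a) and (b) of Lemma~\ref{lem:probe} now give $\E[O_{r,k}/\beta-\Gamma_{r,k}]\le c\,\E Q-B\,\E Y$.

In Lemma~\ref{lem:launch}(a), we take the first term of the minimum for inner blocks and the second term for the other blocks. A block that is not inner contains only settled windows. So these blocks contribute at most $\sum_{h\ge1}\frac{B}{2h^2}\E Y\le B\,\E Y$. Hence
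\begin{equation}\label{eq:pay}
\E\Big[\frac{O_{r,k}}\beta-\Gamma_{r,k}\Big]\le\frac{3\rho_0}{(r+1)^2(k+1)^2}+\sum_{\text{inner blocks }A}\sqrt{2^hBc}.
\end{equation}
Summed over all types, the first term on the right is at most $12\rho_0$.

\emph{Step 4: the leaves.} Fix a leaf $J$ of level $r$. Let $\bar k\ge0$ be the number of types of that level, and write $B_k=2^k\rho_r$. For $k<\bar k$, let $Z_k$ be the variable of Lemma~\ref{lem:probe}(c) for the run of type $(r,k)$ on $J$ and for the arm $u_t$. Put $Z_{\bar k}=|J|$. Since $|J|<B_{\bar k}$, every $Z_k$ with $k\le\bar k$ satisfies~\eqref{eq:Z} with $B=B_k$.

Let $k^*$ be the smallest $k$ such that type $(r,k)$ does not miss $J$, and let $k^*=\bar k$ if there is none. We claim that $\Delta_J\le Z_{k^*}$. This is clear if $k^*=\bar k$. Otherwise, the types of level $r$ processed after $(r,k^*)$ all miss $J$, so they change nothing on $J$. Type $(r,k^*)$ either launches $J$, or does not launch it and would have failed. Lemma~\ref{lem:probe}(c) covers both cases. It follows that
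\[
\Delta_J\le Z_0+\sum_{k<\bar k}Z_{k+1}\mathbf 1[(r,k)\text{ misses }J].
\]
We apply~\eqref{eq:Z} to $Z_k$ with $y=k$. Since $50\sum_{k\ge0}(2/e)^k\le200$, we obtain
\begin{equation}\label{eq:leaf}
\E\Delta_J\le200\rho_r+50\sum_{k<\bar k}(k+1)B_k\Pr[(r,k)\text{ misses }J].
\end{equation}
For a fixed type, apply Lemma~\ref{lem:launch}(b) with $\mathcal L$ the set of its successful windows that are leaves. Every block containing such a window is inner. Therefore
\begin{equation}\label{eq:miss}
B\sum_{\text{leaves }J\text{ of level }r}\Pr[(r,k)\text{ misses }J]\le\frac{(r+1)^2(k+1)^2\,2^rBc}{3\rho_0}+\sum_{\text{inner blocks }A}3h\sqrt{2^hBc}.
\end{equation}

We can now finish the case $S=1$. There are no inner intervals, and $[T]$ is the only leaf. If type $(0,0)$ exists, it has $c\le2\rho_0+\frac{11}{25}\rho_0$, so $\pi=1$ and it is launched. Thus $k^*=0$ whether or not this type exists, and $\E\Delta_{[T]}\le\E Z_0\le50\rho_0$. With~\eqref{eq:decomp} and~\eqref{eq:pay}, this gives $R_m^{\mathrm{ch}}\le62\rho_0$, as claimed.

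\emph{Step 5: summing over the types.} For general $S$, \eqref{eq:decomp}--\eqref{eq:miss} give
\begin{equation}\label{eq:total}
\frac{R_m^{\mathrm{ch}}}C\le\rho_0+\sum_{\text{leaves }J}\rho_{r(J)}+\sum_{\text{inner }A}\ \sum_{h,k}(k+1)h\sqrt{2^hBc}+\sum_{r,k}\frac{(r+1)^2(k+1)^3\,2^rBc}{\rho_0}.
\end{equation}
Here $r(J)$ is the level of $J$, and the sum over $h,k$ runs over the types for which $A$ is a block, with $h$ its height.

Take a type and a length $N=2^hL$ with $h\ge0$. By~\eqref{eq:param}, $Bc=2(k+1)2^{-k}\rho_r^2+11g(L)^2/\beta$. Moreover $2^hf(L)^2=2^{-h/3}f(N)^2$ and $2^hg(L)^2=g(N)^2$. So
\begin{equation}\label{eq:key}
2^hBc\le\frac C\beta\Big((k+1)2^{-k}2^{-h/3}f(N)^2+g(N)^2\lg^2N\Big).
\end{equation}
The first term decays geometrically in both $k$ and $h$, which absorbs the polynomial factors in~\eqref{eq:total}. For the second term we use $h+1\le\lg N$ and $k+1\le\lg N$. Consequently, an inner interval of length $N$ contributes at most
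\[
C\beta^{-1/2}\big(f(N)+g(N)\lg^5N\big)
\]
to~\eqref{eq:total}. For the last sum in~\eqref{eq:total}, we use~\eqref{eq:key} with $h=r$ and $N=T$, together with $\rho_0=5\beta^{-1/2}(f(T)+g(T))$. That sum is at most
\[
C\beta^{-1/2}\big(f(T)+g(T)\lg^9T\big).
\]

Finally, $g(N)\lg^9N\le C\Phi(N)$ for all $N\ge1$. For $N\le n^6$ this holds because $\lg N\le C\log n$. For $N>n^6$ we have $g(N)\le N^{7/12}\sqrt{\log(3N)}$, so $g(N)\lg^9N\le CN^{2/3}\le Cf(N)$.

The whole horizon $[T]$ is either inner or a leaf. So the right side of~\eqref{eq:total} is at most $C\beta^{-1/2}$ times the sum of $\Phi(|A|)$ over all inner intervals and leaves. Lemma~\ref{lem:tree} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By default, the player draws from $\sum_{m=1}^{M+1}\beta_mP^m_t$. A channel of chain $m$ only ever replaces a draw from its reference $P^{m+1}_t$, and the expected extra loss of these replacements is at most $\E O_m$. The distribution $P^{M+1}_t$ has weight $1/T$. Hence
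\[
R(\I)\le1+\sum_{m=1}^M\beta_mR_m^{\mathrm{ch}}.
\]
Since $\sum_m\beta_m^{1/2}<3$, Lemma~\ref{lem:chain} gives, for any dominating vector $x$,
\begin{equation}\label{eq:final}
R(\I)\le C\sum_{s=1}^S\Big(\lambda^{1/3}|I_s|^{2/3}+\sqrt{n_0|I_s|}\,\log^{10}n\Big).
\end{equation}
For $S=1$ it gives $R(\I)\le C\big(\lambda^{1/3}T^{2/3}+\sqrt{n_0T\log(3n)}\big)$. The theorem follows from~\eqref{eq:lambda}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Instances with Optimal Regret}

We use the following known bounds. Each holds, with a universal constant, for all $N$ that are sufficiently large in terms of $G$.
\begin{itemize}
\item Every weakly observable graph has $R^*(G,N)=\Omega((\delta^*/\log^2n)^{1/3}N^{2/3})$. This is proved in~\cite{ACDK15,CHLZ21} with the integral weak domination number, which is at least $\delta^*$.
\item An undirected cycle with $n\ge4$ has $R^*(G,N)=\Omega(n^{1/3}N^{2/3})$. The orthogonality graphs have $\delta^*\le2$ and $R^*(G,N)=\Omega((\log n)^{1/3}N^{2/3})$. Both results are from~\cite{CHLZ21}.
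\item A disjoint union of loopless complete bipartite graphs with $n_1,n_2,\ldots\ge3$ vertices has $R^*(G,N)=\Omega((\sum_i\log n_i)^{1/3}N^{2/3})$~\cite{CHZ24}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For the lower bound, choose the losses one interval at a time. Once the losses before $I_s$ are fixed, the behavior of the algorithm on $I_s$ is a randomized algorithm for a game of $|I_s|$ rounds. For any $\eps>0$, some fixed losses on $I_s$ therefore cause regret at least $R^*(G,|I_s|)-\eps$ there. Sum over $s$ and let $\eps\to0$.

For the upper bound, the second term in~\eqref{eq:final} is dominated by the first when the intervals are long enough. So it remains to compare $\lambda$ with the list above. By~\eqref{eq:lambda}, $\lambda=O(\delta^*\log n)$. This gives $K=O(\log n)$ in general and $K=O(1)$ for the orthogonality graphs. Also $\lambda=O(n)$, which settles the cycles. For a union of complete bipartite graphs, we take the dominating vector that puts weight $\log(en_i)$ on one vertex from each side of the $i$th component. Then $\lambda=O(\sum_i\log n_i)$.
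\end{proof}

\subsection{Adaptive Adversaries}

The adversary below hides a small advantage in each interval. It recenters this advantage after every observation, so that the player only ever sees fair coin flips.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Take distinct $v,v'$ with $(v,v)\notin E$ and $(v',v)\notin E$. In every round, $v'$ has loss $\frac12$, and all arms other than $v,v'$ have loss $1$. Let $N_s$ be the number of rounds of $I_s$ in which $v$ is observed. In each such round the player pays $1$.

First let the losses of $v$ be independent fair bits. The expected regret against $v'$ is then at least $\frac12\E\sum_sN_s$. Hence $\E\sum_sN_s\le2R_1$.

Now let $\xi_1,\dots,\xi_S$ be independent uniform signs, and put $\eps=\frac14\min\{1,\sqrt{S/R_1}\}$. For $t\in I_s$, let $\mu_t$ be the conditional mean of $\xi_s$ given the player's history. The adversary draws $\ell_t(v)$ from the Bernoulli distribution with mean $\frac12-\eps(\xi_s-\mu_t)$. Given the player's history, this is a fair bit. So the history has the same law as before. In particular $\E\sum_sN_s\le2R_1$ still holds, and the player's expected total loss is at least $T/2$.

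The mean $\mu_t$ is $0$ at the start of $I_s$ and changes only when $v$ is observed. By Bayes' rule, it then increases by $2\eps(1-\mu_t^2)$ if the observed loss is $0$, and decreases by the same amount otherwise. So the adversary can compute $\mu_t$. Since $\mu_t$ is a martingale on $I_s$, we also get $\E\mu_t^2\le4\eps^2\E N_s$.

Let $u_s=v$ if $\xi_s=1$, and $u_s=v'$ otherwise. For $t\in I_s$,
\[
\E\ell_t(u_s)=\frac12-\eps\,\E\Big[\frac{1+\mu_t}2(1-\mu_t)\Big]=\frac12-\frac\eps2\big(1-\E\mu_t^2\big).
\]
The expected regret against $u_1,\dots,u_S$ is therefore at least
\[
\frac{\eps T}{2S}\big(S-8\eps^2R_1\big)\ge\frac{\eps T}4.
\]
Some fixed choice of the signs does at least as well as this average.
\end{proof}

\section{Conclusion and Future Work}

On weakly observable graphs, the bound of~\cite{CHLZ21} can be achieved additively over all partitions of the horizon by a single algorithm. Not knowing the change points costs only a constant factor in the leading term, provided the losses are fixed in advance. We leave three questions open.
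\begin{itemize}
\item Is the factor $K$ in Theorem~\ref{thm:opt} a universal constant on every weakly observable graph? The structure of the graph enters our proof only through Lemma~\ref{lem:candidate}, so the task is to prove that lemma with the optimal coefficient in place of $\lambda$.
\item Can $\log^{10}n$ be replaced by $\sqrt{\log n}$ for all partitions? Our proof loses here because the second term of~\eqref{eq:key} does not decay with the height.
\item Our bound holds in expectation for each partition. What is the best bound that holds with high probability for all partitions together?
\end{itemize}

\end{document}
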